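\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25.5mm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gf}{\mathrm{GF}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Predict}{\mathsf{Predict}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Err}{Err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Low Rank Tensors in Hamming Distance:\\
Improper Learning from Queries under Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of order $d$ has $d-1$ unfoldings, the matrices obtained by cutting
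its index into a prefix and a suffix. For real tensors and squared error,
Singular Value Decomposition (SVD) combines rank-$k$ approximations of the
unfoldings into a short description of the whole tensor, and the errors only
add up. For tensors over $\gf(2)$, or with arbitrarily corrupted entries, the
natural error is Hamming distance and SVD does not apply. Its substitute for
matrices, Column Subset Selection, loses a factor of order $k$, and in a
cut-by-cut analysis these losses multiply.

We show that a polynomial loss suffices, over every field. Fix a product
distribution on the entries, and let $\Delta_k$ be the sum of the normalized
Hamming distances of the unfoldings from rank $k$. For every fixed
$0<\gamma\le1$, a randomized algorithm reads $n\cdot\mathrm{poly}(k,d,1/\epsilon)$
of the $n^d$ entries, non-adaptively, and in polynomial time outputs a
predictor with error
$O(k^2d^{1+\gamma}\log^7(kd/\epsilon))\cdot\Delta_k+\epsilon$.
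The ratio is independent of $n$ and of the field, and nothing is assumed about
the positions of the corrupted entries. In particular, weighted automata over
any field can be learned from membership queries, under product distributions,
when an adversary corrupts a sufficiently small inverse polynomial fraction of
all answers. The algorithm is improper: its predictor solves a linear system
and is not itself a low rank tensor.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dan, Hansen, Jiang, Wang and Zhou \cite{DHJWZ} asked what can take the place of
SVD when a matrix is binary and the error is the number of wrong entries. Their
answer over $\gf(2)$ is Column Subset Selection (CSS). Some $k$ columns of the
matrix span an approximation whose error is at most
$\frac k2+1+\frac{k}{2(2^k-1)}$ times the optimum, whatever the size of the
matrix, and this ratio cannot be improved. They call for efficient algorithms
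with guarantees of this kind.

In this paper we study the question for tensors of high order. Such a tensor is
too large to be read, so an efficient algorithm has no choice but to select a
small part of it. Let $\F$ be a field and $\A:[n]^d\to\F$, with $d\ge2$. We
regard an index $x$ as a string, with prefix $x_{\le t}=x_1\cdots x_t$ and
suffix $x_{>t}=x_{t+1}\cdots x_d$. The \emph{$t$-th unfolding} of $\A$ is the
matrix with entry $\A(x)$ in row $x_{\le t}$ and column $x_{>t}$. The standard
low rank format is the \emph{tensor train} of rank at most $k$,
\begin{equation}\label{eq:tt}
\B(x)=\mathbf G_1(x_1)\,\mathbf G_2(x_2)\cdots\mathbf G_d(x_d),
\end{equation}
where $\mathbf G_t(x_t)$ is an $r_{t-1}\times r_t$ matrix, $r_0=r_d=1$, and all
$r_t\le k$. Every unfolding of \eqref{eq:tt} has rank at most $k$. A weighted
(or multiplicity) automaton with $k$ states, run on words of length $d$, is a
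tensor train of rank at most $k$.

\begin{definition}[Unfolding errors]\label{def:delta}
Let $\mu=\mu_1\times\dots\times\mu_d$ be a product distribution on $[n]^d$. For
$h:[n]^d\to\F$ put $\Err(h):=\Pr_{x\sim\mu}[h(x)\ne\A(x)]$. For $k\ge1$, let
$\OPT^{(t)}_k$ be the least $\Err(\B)$ over all $\B$ whose $t$-th unfolding has
rank at most $k$, and let
\[
\Delta_k:=\sum_{t=1}^{d-1}\OPT^{(t)}_k .
\]
Let $\OPT_k$ be the least $\Err(\B)$ over tensor trains $\B$ of rank at most $k$.
\end{definition}

Clearly $\Delta_k\le(d-1)\OPT_k$. Note that the $d-1$ minimizers in $\Delta_k$
may be different tensors.

For real tensors, Oseledets \cite{Ose11} proved that successive SVDs produce a
tensor train whose squared Frobenius error is at most the sum of the optimal
squared errors of the unfoldings. The proof works because an orthogonal
projection never enlarges an earlier error. In Hamming distance, a combination
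of $k$ selected columns inherits the errors of all of them. A direct analysis
of CSS applied to one unfolding after another therefore loses a power of $k$ at
every step.

The exact learning algorithms for automata \cite{Ang87,BBBKV} have a different
weakness. They choose their queries adaptively, and they may depend on a few
entries of negligible probability which an adversary can corrupt at no cost.
Indeed, it is not evident that a tensor with inverse polynomial $\Delta_k$ has
any good approximation that can be evaluated in polynomial time.

We show that it has one, and that one can be found efficiently. For every fixed
$0<\gamma\le1$, our algorithm makes $n\cdot\mathrm{poly}(k,d,1/\epsilon)$
non-adaptive queries and, with probability at least $9/10$, outputs a
polynomial time predictor $h$ with
\[
\Err(h)\le O\!\left(k^2d^{1+\gamma}\log^7\frac{kd}{\epsilon}\right)\cdot\Delta_k+\epsilon
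\]
(Theorem \ref{thm:main}). As in \cite{DHJWZ}, the ratio does not depend on $n$,
and no incoherence or randomness is assumed. This gives a polynomial time
learner for weighted automata under product distributions whose error is linear
in the rate of adversarial corruption.

The result has two main limitations. First, $h$ is not a tensor train. It
consists of sampled fibers of $\A$ and a rule that combines them by solving a
linear system. In particular, for $d=2$ we do not obtain a new algorithm for
rank-$k$ factorization. Second, we do not show that the factor
$k^2d^{1+\gamma}$ is necessary. We only show that the sum $\Delta_k$ is, up to
a polylogarithmic factor.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:select} states
the main theorem and describes the sample and the linear system. Section
\ref{sec:widths} gives the predictor and derives the main theorem. Section
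\ref{sec:cons} contains consequences and the lower bound, and Section
\ref{sec:concl} concludes. The remaining proofs are in Sections
\ref{sec:pf-sample}--\ref{sec:pf-lower}.

\subsection{Other Related Works}\label{sec:related}

For uniform $\mu$, $\OPT_k^{(t)}$ is the normalized rigidity \cite{Val77} of the
$t$-th unfolding. For matrices, Bringmann, Kolev and Woodruff \cite{BKW} proved
a ratio of $k+1$ for CSS in Hamming distance over the reals and gave a
polynomial time bicriteria algorithm. Approximation schemes for binary matrices
and fixed $k$ appear in \cite{Ban19,Fomin}.

Approximating a real tensor from selected fibers is known as tensor train cross
approximation \cite{OT10}. Savostyanov \cite{Sav14} bounded its error in the
maximum norm, for submatrices of maximum volume, by a factor with exponent of
order $\log d$. Recent work applies cross interpolation to learning
\cite{SSE26} and learns matrix product states agnostically \cite{CC26}. These
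works measure the magnitude of the error, not the number of wrong entries.

Angluin \cite{Ang87} learns deterministic automata, and Beimel et al.\
\cite{BBBKV} learn weighted automata over any field, from correct answers. Ron
and Rubinfeld \cite{RR95} learn deterministic automata under random persistent
noise. Angluin et al.\ \cite{AKST} allow adversarial errors, in time polynomial
in the \emph{number} of wrong answers received. Our bounds depend only on the
\emph{probability} of the corrupted entries. For decision trees under the
uniform distribution, the optimal error up to an additive $\epsilon$ is
achievable \cite{GKK08}. We know of no earlier polynomial time guarantee for
weighted automata over a finite field with an inverse polynomial fraction of
adversarial errors.

Three ingredients of our proof have precedents. To control error growth in low
rank language models, Liu and Moitra \cite{LM25} and Golowich, Liu and Shetty
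\cite{GLS25} use predictors that solve convex programs; in \cite{GLS25} the
program couples the coefficients at all earlier positions. Our linear system is
an algebraic counterpart of that idea. Lemma \ref{lem:span} is the standard
leave-one-out argument, see for example \cite{GW01}. Concentrating each round on
the inputs where earlier rounds failed is the idea of boosting by filtering
\cite{Sch90}.

\section{Subset Selection for Tensors over a Field}\label{sec:select}

The algorithm may query entries of $\A$ and draw from each $\mu_t$. Queries,
draws and field operations, including tests for zero, have unit cost.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every fixed $0<\gamma\le1$ there
is a randomized algorithm with the following property. Let $\F$ be a field,
$\A:[n]^d\to\F$ a tensor, $\mu$ a product distribution, $k\ge1$ and
$0<\epsilon\le1/2$. The algorithm queries $\A$ non-adaptively, runs in time
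$n\cdot(kd/\epsilon)^{O(1/\gamma)}$, and outputs a description of a function
$h:[n]^d\to\F$. With probability at least $9/10$,
\[
\Err(h)\le C\,k^2d^{1+\gamma}\log^7\!\left(\frac{kd}{\epsilon}\right)\cdot\Delta_k+\epsilon .
\]
The function $h$ can be evaluated deterministically, without access to $\A$, in
time $(kd/\epsilon)^{O(1/\gamma)}$.
\end{theorem}

Suppose for now that we know a number $0<\eta\le1$ with $\Delta_k\le\eta$. We
select rows and columns of every unfolding at random, as in Table
\ref{tab:sample}. All the selected strings are independent, and together they
form the \emph{sample}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Definition & Explanation\\
\hline
$T:=\lceil d/\eta\rceil$ & Number of rows and of columns per unfolding.\\
\hline
$H:=\sum_{i=1}^{T+1}1/i$ & A harmonic number, of order $\log T$.\\
\hline
$p_{t,1},\dots,p_{t,T}\sim\mu_1\times\dots\times\mu_t$ & Selected rows of unfolding $t\in[d-1]$.\\
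\hline
$s_{t,1},\dots,s_{t,T}\sim\mu_{t+1}\times\dots\times\mu_d$ & Selected columns of unfolding $t\in[d-1]$.\\
\hline
$p_{0,1},\dots,p_{0,T}$ & The empty string.\\
\hline
\end{tabular}
\caption{The sample.}\label{tab:sample}
\end{table}

We query and store $\A(p_{t,i}\,s_{t,j})$, $\A(p_{t-1,i}\,a\,s_{t,j})$ and
$\A(p_{d-1,i}\,a)$ for all $t\in[d-1]$, $i,j\in[T]$ and $a\in[n]$. These are
$O(ndT^2)$ entries.

\begin{definition}[The linear system]\label{def:system}
Let $x\in[n]^d$, let $\theta=(\theta_1,\dots,\theta_{d-1})\in[T]^{d-1}$ be a
vector of \emph{widths}, and put $\theta_0=1$ and $\alpha_{0,1}=1$. The system
$\Sys(x,\theta)$ has unknowns $\alpha_{t,i}\in\F$ for $t\in[d-1]$ and
$i\le\theta_t$. For every $t\in[d-1]$ and every $j\ge1$ with $j\theta_t\le T$ it
has the equation
\begin{equation}\label{eq:system}
\sum_{i\le\theta_{t-1}}\alpha_{t-1,i}\,\A(p_{t-1,i}\,x_t\,s_{t,j})
=\sum_{i\le\theta_t}\alpha_{t,i}\,\A(p_{t,i}\,s_{t,j}).
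\end{equation}
The \emph{value} of a solution is
$\sum_{i\le\theta_{d-1}}\alpha_{d-1,i}\,\A(p_{d-1,i}\,x_d)$.
\end{definition}

The system and the value involve only stored entries. We now describe the ideas
behind them.

The vector $\alpha_t$ tries to express row $x_{\le t}$ through the first
$\theta_t$ selected rows. Cross approximation would compute $\alpha_t$ from
$\alpha_{t-1}$ by a fixed linear map, so that an error made at one cut becomes
the input of the next. We solve for all $\alpha_t$ together and analyze the
result with two certificates. Linear dependencies among the \emph{rows} of the
optimal rank-$k$ matrices show that a solution exists. Dependencies among their
\emph{columns} show that every solution has value $\A(x)$. The algorithm
computes neither certificate, and neither depends on the solution it finds.
This is why errors do not compound.

If every width equals $m$, then a row is outside the span of the selected rows
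with probability up to about $k/m$, while the chance of using a corrupted entry
grows with $m$. Balancing the two gives a bound of order $\sqrt{\Delta_k}$,
which is no approximation ratio at all. To obtain a linear bound, the width must
be large for rare prefixes and small on average. The condition $j\theta_t\le T$
pays for the extra rows by using fewer columns. The next theorem states what is
required of the widths.

\begin{theorem}\label{thm:sample}
Let $\mu$ be a product distribution, $\Delta_k\le\eta\le1$ with $\eta>0$, and
$W:=36\,dkH^2$. With probability at least $1/2$ the sample has both of the
following properties, in which $x\sim\mu$.
\begin{enumerate}
\item[(P1)] There are functions $M_t:[n]^t\to[1,\infty)$ with
$\sum_{t=1}^{d-1}\E\,M_t(x_{\le t})\le W$ such that, for all $x$ and
$\theta\in[T]^{d-1}$, the system $\Sys(x,\theta)$ is solvable whenever
$\theta_t\ge M_t(x_{\le t})$ for all $t$.
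\item[(P2)] Let $\omega$ be a random variable independent of $x$. Suppose that
each $\theta_t\in[T]$ is a function of $(x_{\le t},\omega)$ with
$\E\,\theta_t\le\Theta$. Then $\Sys(x,\theta)$ has a solution with value
different from $\A(x)$ with probability at most $20\,kH^2\eta\,\Theta$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:pf-sample}.

\section{Choosing the Widths}\label{sec:widths}

If we could take $\theta_t$ close to $M_t(x_{\le t})$, we would be done. However,
$M_t$ depends on the optimal rank-$k$ matrices and on the positions of the
errors, and we know neither. Nor can we search for small widths that make the
system solvable. The resulting $\theta_t$ would depend on the suffix $x_{>t}$,
which (P2) does not allow.

Our predictor finds out how difficult a prefix is by testing itself on it. It
works in rounds, and in each round it either returns a value or abstains,
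returning $\bot$. To choose $\theta_t$, it runs the previous round on random
continuations of $x_{\le t}$ and counts the trials up to the first abstention.
The sooner this happens, the larger the width. No queries to $\A$ are needed,
since the predictor can see when it abstains.

The rule depends only on the prefix. It gives small widths on average, because
abstentions are rare. Moreover, the true suffix is distributed like a random
continuation, so when the previous round abstains on $x$ itself, it is unlikely
to succeed on a long run of trials. This one fact bounds both the failure
probability and the cost of the recursion.

Let $\Lambda\ge2$ be an integer, $N_r:=\min(\Lambda^r,T)$, and
$\ell:=\lceil\log_\Lambda T\rceil$. Thus $N_0=1$ and $N_\ell=T$. The procedure
is Algorithm \ref{alg:predict}. Every call uses fresh randomness.

\begin{algorithm}[h]
\caption{$\Predict_r(x)$}\label{alg:predict}
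\begin{algorithmic}[1]
\STATE If $r=0$, return $\bot$.
\STATE Call $\Predict_{r-1}(x)$. If the result is not $\bot$, return it.
\FOR{$t=1,\dots,d-1$}
\STATE Repeat the following \emph{trial} until one returns $\bot$ or $N_r$
trials have been made: draw $y\sim\mu_{t+1}\times\dots\times\mu_d$ and call
$\Predict_{r-1}(x_{\le t}\,y)$.
\STATE Let $g_t$ be the number of trials made, and set
$\theta_t:=\lceil N_r/g_t\rceil$.
\ENDFOR
\STATE Solve $\Sys(x,\theta)$ by Gaussian elimination. Return the value of a
solution, or $\bot$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:widths}
In the setting of Theorem \ref{thm:sample}, fix a sample with properties (P1)
and (P2), and let $x\sim\mu$. Then, counting $\bot$ as an error,
\[
\Pr[\Predict_\ell(x)\ne\A(x)]\le1500\,\ell\Lambda\,dk^2H^5\eta .
\]
The expected total number of calls in the execution of $\Predict_\ell(x)$ is at
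most $(2dH)^\ell$.
\end{theorem}

The proof is given in Section \ref{sec:pf-widths}. The main theorem follows.

\begin{proof}[Proof of Theorem \ref{thm:main}]
First suppose that $\Delta_k\le\eta\le1$. Take
$\Lambda=\lceil(2dH)^\gamma\rceil$. Then $2\le\Lambda\le4d^\gamma H$ and
$\ell\le1+\log_2T\le3H$, and
\[
(2dH)^\ell\le2dH\,(2dH)^{\log_\Lambda T}\le2dH\,T^{1/\gamma}.
\]
Stop $\Predict_\ell$ if it attempts more than
$R:=\lceil2dH\,T^{1/\gamma}/\eta\rceil$ calls, and output $0$ if it is stopped
or abstains. For a sample with (P1) and (P2), Markov's inequality shows that
stopping adds at most $\eta$ to the error. By Theorem \ref{thm:widths} the error
is then $O(k^2d^{1+\gamma}H^7\eta)$.

The stopped procedure draws at most $R$ suffixes. Draw $R$ independent strings
from $\mu$ in advance, store them, and let the $i$-th draw use the suffix of the
required length of the $i$-th string. This gives a deterministic function
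$h_\eta$. By Markov's inequality, with probability at least $1/2$ over the
stored strings its error is at most twice the previous bound. Together with
Theorem \ref{thm:sample}, with probability at least $1/4$,
\begin{equation}\label{eq:heta}
\Err(h_\eta)\le C_0\,k^2d^{1+\gamma}H^7\eta
\end{equation}
for an absolute constant $C_0$. Evaluating $h_\eta$ requires solving at most $R$
systems, each with at most $dT$ unknowns and $dT$ equations. This time bound
holds whether or not $\Delta_k\le\eta$.

It remains to choose $\eta$. We may assume $\Delta_k\le1$, since otherwise the
claim is trivial. Let $\eta_0$ be the largest number in $\{1,1/2,1/4,\dots\}$
for which the right side of \eqref{eq:heta} is at most $\epsilon/2$. Then
$1/\eta_0\le(kd/\epsilon)^{O(1)}$, and $H=O(\log(kd/\epsilon))$ for all
$\eta\ge\eta_0$. For each $\eta\in\{1,1/2,\dots,\eta_0\}$ construct $12$
independent candidates $h_\eta$. The least of these $\eta$ with
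$\eta\ge\Delta_k$ either equals $\eta_0$ or is at most $2\Delta_k$. With
probability at least $1-(3/4)^{12}>0.95$, one of its candidates satisfies
\eqref{eq:heta}.

Finally, query $O(\epsilon^{-2}\log(kd/\epsilon))$ independent entries
$x\sim\mu$. By Hoeffding's inequality, with probability at least $0.95$ they
estimate the errors of all candidates to within $\epsilon/4$. Output the
candidate with the least estimate. The stated error bound follows, and the
position of every query is independent of all answers.
\end{proof}

\section{Consequences and a Lower Bound}\label{sec:cons}

Since $\Delta_k\le(d-1)\OPT_k$, Theorem \ref{thm:main} gives an approximation
ratio with respect to the best tensor train.

\begin{corollary}\label{cor:automata}
Over any field and under any product distribution, the predictor of Theorem
\ref{thm:main} satisfies, with probability at least $9/10$,
\[
\Err(h)\le C\,k^2d^{2+\gamma}\log^7(kd/\epsilon)\cdot\OPT_k+\epsilon .
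\]
\end{corollary}

Suppose, for example, that $\A$ is obtained from a $k$-state weighted automaton
by changing its values on an arbitrary set of probability at most
$\epsilon/(Ck^2d^{2+\gamma}\log^7(kd/\epsilon))$, fixed before the algorithm
runs. Then with probability at least $9/10$, $h$ agrees with the automaton outside a set of probability
$O(\epsilon)$. The same holds for ordered branching programs of width $k$ in the
given variable order, and for sums of $k$ rank-one tensors. The latter include
polynomials over $\gf(2)$ with $k$ monomials of arbitrary degree.

Theorem \ref{thm:main} also has a consequence that does not mention learning.
Take $\F=\gf(2)$, $n=2$, $\gamma=1$ and $\mu$ uniform, and hard-wire the
description of $h$.

\begin{corollary}
Every $\A:\{0,1\}^d\to\gf(2)$ agrees with a Boolean circuit of size
$\mathrm{poly}(k,d,1/\epsilon)$ on all but a fraction
$Ck^2d^2\log^7(kd/\epsilon)\Delta_k+\epsilon$ of the inputs, where $\Delta_k$ is
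taken under the uniform distribution.
\end{corollary}

\begin{remark}
The second model of \cite{DHJWZ} is the Boolean semiring. A matrix of Boolean
rank $k$ has at most $2^k$ distinct rows, and hence rank at most $2^k$ over
$\gf(2)$. So our results hold for Boolean rank with $k$ replaced by $2^k$ in the
ratio and in the running time.
\end{remark}

One might hope to replace the sum $\Delta_k$ by the error of a single unfolding.
The next proposition rules this out, even with unlimited computation.

\begin{proposition}\label{prop:lower}
Let $d=mL$ with positive integers $m,L$, let $0<\rho\le1/(2m)$, and let $\mu$ be
uniform on $\{0,1\}^d$. There is a random tensor over $\gf(2)$ with
$\E\,\OPT_2^{(t)}\le\rho$ for all $t$, on which every algorithm making at most
$2^L/(2m)$ queries outputs a predictor $h$ with
\[
\E\,\Err(h)\ge\frac{m\rho}{4}\ge\frac{\E\,\Delta_2}{4L}.
\]
\end{proposition}

With $L$ of order $\log^2d$ and $d$ large, this covers every algorithm that
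makes $\mathrm{poly}(d)$ queries. The proof is in Section \ref{sec:pf-lower}.

\section{Conclusion}\label{sec:concl}

Under a product distribution, a polynomial number of randomly selected fibers
suffices to predict a tensor over any field, with Hamming error within a
polynomial factor of the sum of its unfolding errors, plus $\epsilon$. The loss
from subset selection does not multiply across the cuts.

Three questions remain. Can a polynomial ratio be achieved in polynomial time by
a tensor train of polynomial rank? Can the ratio in Corollary
\ref{cor:automata} be made independent of $d$? Proposition \ref{prop:lower} does
not exclude this, as it concerns $\Delta_k$. Finally, does the theorem extend
with polynomial bounds from trains to tree tensor networks, where the analogue
of \eqref{eq:system} is no longer linear?

\section{Proof of Theorem \ref{thm:sample}}\label{sec:pf-sample}

For $t\in[d-1]$ fix a tensor $\B_t$ attaining $\OPT_k^{(t)}$, and let $\B_0=\A$.
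Rows and columns of $\B_t$ always refer to its $t$-th unfolding. Let
\[
\mathcal E_t:=\{x:\B_t(x)\ne\A(x)\},\qquad e_t:=\mu(\mathcal E_t).
\]
Then $e_0=0$ and $\sum_te_t=\Delta_k\le\eta$. Note also that
$d/\eta\le T\le2d/\eta$.

Let $a_t=a_t(x_{\le t})$ be the least $m\in[T]$ such that row $x_{\le t}$ of
$\B_t$ is in the span of its rows $p_{t,1},\dots,p_{t,m}$. Let
$b_t=b_t(x_{>t})$ be the least $m\in[T]$ such that column $x_{>t}$ of $\B_t$ is
in the span of its columns $s_{t,1},\dots,s_{t,m}$. In both cases the value is
$T+1$ if there is no such $m$. In particular $a_0=1$.

\begin{lemma}\label{lem:span}
Over the choice of the sample and of $x\sim\mu$, we have $\E\,a_t\le kH$ and
$\E\,b_t\le kH$.
\end{lemma}

\begin{proof}
Among any $i$ vectors in a space of dimension at most $k$, at most $k$ lie
outside the span of the others, since such vectors are linearly independent. The
rows $p_{t,1},\dots,p_{t,i-1},x_{\le t}$ are independent and identically
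distributed. By symmetry, $\Pr[a_t\ge i]\le k/i$ for $2\le i\le T+1$, and this
is trivial for $i=1$. Sum over $i$. The same argument applies to columns.
\end{proof}

We shall also use that the event $a_t\ge i$ is determined by $x_{\le t}$ and
$p_{t,1},\dots,p_{t,i-1}$, and so does not involve $p_{t,i}$. Likewise, the event
$b_t\ge j$ is determined by $x_{>t}$ and $s_{t,1},\dots,s_{t,j-1}$.

We show that each of (P1) and (P2) fails with probability at most $1/4$.

\medskip\noindent\textbf{Property (P1): the row certificate}\medskip

Let $t\in[d-1]$. Call $j\in[T]$ \emph{spoiled at $t$} if at least one of the
following holds:
\begin{enumerate}
\item[(i)] $p_{t-1,i}\,x_t\,s_{t,j}\in\mathcal E_{t-1}$ for some
$i\le\min(a_{t-1},T)$;
\item[(ii)] $x_{\le t}\,s_{t,j}\in\mathcal E_{t-1}\cup\mathcal E_t$;
\item[(iii)] $p_{t,i}\,s_{t,j}\in\mathcal E_t$ for some $i\le\min(a_t,T)$.
\end{enumerate}
Given the sample, this depends only on $x_{\le t}$. Define
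\[
M_t(x_{\le t}):=a_t+\sum_{j\text{ spoiled at }t}\frac Tj .
\]

\begin{lemma}\label{lem:complete}
If $M_t(x_{\le t})\le\theta_t\le T$ for all $t\in[d-1]$, then $\Sys(x,\theta)$
is solvable.
\end{lemma}

\begin{proof}
Since $a_t\le\theta_t\le T$, there are coefficients $\alpha_{t,i}$, zero for
$i>a_t$, with
\[
\B_t(x_{\le t}\,s)=\sum_{i\le\theta_t}\alpha_{t,i}\,\B_t(p_{t,i}\,s)
\qquad\text{for every suffix }s.
\]
This also holds for $t=0$, with $\alpha_{0,1}=1$. Consider equation
\eqref{eq:system} for a pair $(t,j)$, and write $s=s_{t,j}$. If $j$ were spoiled
at $t$, then $\theta_t\ge1+T/j$, contrary to $j\theta_t\le T$. So (i), (ii) and
(iii) all fail. Using them in this order,
\begin{align*}
\sum_i\alpha_{t-1,i}\,\A(p_{t-1,i}\,x_t\,s)
&=\sum_i\alpha_{t-1,i}\,\B_{t-1}(p_{t-1,i}\,x_t\,s)=\B_{t-1}(x_{\le t}\,s)\\
&=\A(x_{\le t}\,s)=\B_t(x_{\le t}\,s)\\
&=\sum_i\alpha_{t,i}\,\B_t(p_{t,i}\,s)=\sum_i\alpha_{t,i}\,\A(p_{t,i}\,s).
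\qedhere
\end{align*}
\end{proof}

We now bound $\E\,M_t$ over both the sample and $x$. Because $\mu$ is a product
distribution, the string $p_{t-1,i}\,x_t\,s_{t,j}$ has distribution $\mu$ and is
independent of the event $a_{t-1}\ge i$. Hence (i) has probability at most
\[
\sum_{i\le T}\Pr[a_{t-1}\ge i]\,e_{t-1}\le kH\,e_{t-1}.
\]
In the same way (iii) has probability at most $kHe_t$, and (ii) has probability
at most $e_{t-1}+e_t$. So each $j$ is spoiled at $t$ with probability at most
$2kH(e_{t-1}+e_t)$. As $\sum_{j\le T}T/j\le TH$,
\[
\sum_{t=1}^{d-1}\E\,M_t\le dkH+4kH^2T\Delta_k\le9\,dkH^2=W/4 .
\]
By Markov's inequality, $\sum_t\E_x M_t(x_{\le t})\le W$ with probability at
least $3/4$ over the sample. With Lemma \ref{lem:complete} this gives (P1).

\medskip\noindent\textbf{Property (P2): the column certificate}\medskip

Let $t\in[d-1]$. Call a string $q\in[n]^t$ \emph{unreliable at $t$} if
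$q\,x_{>t}\in\mathcal E_t$, or if $q\,s_{t,j}\in\mathcal E_t$ for some
$j\le\min(b_t,T)$. Given the sample and $q$, this depends only on $x_{>t}$.

\begin{lemma}\label{lem:sound}
Suppose that for every $t\in[d-1]$:
\begin{enumerate}
\item[(a)] $b_t\theta_t\le T$;
\item[(b)] no string $p_{t-1,i}\,x_t$ with $i\le\theta_{t-1}$ is unreliable at $t$;
\item[(c)] no string $p_{t,i}$ with $i\le\theta_t$ is unreliable at $t$.
\end{enumerate}
Then every solution of $\Sys(x,\theta)$ has value $\A(x)$.
\end{lemma}

\begin{proof}
Given a solution, put
$z_t:=\sum_{i\le\theta_t}\alpha_{t,i}\,\A(p_{t,i}\,x_{>t})$ for $0\le t\le d-1$.
Then $z_0=\A(x)$, and $z_{d-1}$ is the value of the solution. It suffices to
show that $z_{t-1}=z_t$ for $t\in[d-1]$.

By (a) we have $b_t\le T$, so there are $\beta_1,\dots,\beta_{b_t}\in\F$ with
$\B_t(q\,x_{>t})=\sum_j\beta_j\B_t(q\,s_{t,j})$ for all $q\in[n]^t$. If $q$ is
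not unreliable at $t$, then $\A$ and $\B_t$ agree on all the entries involved,
and so
\begin{equation}\label{eq:dual}
\A(q\,x_{>t})=\sum_{j\le b_t}\beta_j\,\A(q\,s_{t,j}).
\end{equation}
By (a) again, the system contains equation \eqref{eq:system} for every
$j\le b_t$. Multiply it by $\beta_j$ and sum over $j$. By (b) and
\eqref{eq:dual} the left side becomes $z_{t-1}$. By (c) and \eqref{eq:dual} the
right side becomes $z_t$.
\end{proof}

For a fixed sample, define
\[
u_{t,i}:=\Pr_x[\,p_{t-1,i}\,x_t\text{ is unreliable at }t\,],\qquad
v_{t,i}:=\Pr_x[\,p_{t,i}\text{ is unreliable at }t\,],
\]
and
\[
V:=\sum_{t=1}^{d-1}\left(\frac{\E_x\,b_t}{T}+\sum_{i=1}^T\frac{u_{t,i}+v_{t,i}}{i}\right).
\]
The number $V$ depends on the sample alone, and not on any rule for the widths.

Let the widths be as in (P2). Then $\Theta\ge1$, and
$\Pr[\theta_t\ge i]\le\Theta/i$ for all $0\le t\le d-1$. Since $\theta_t$ is a
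function of $(x_{\le t},\omega)$, it is independent of $x_{>t}$. Therefore (a)
fails at $t$ with probability at most $\E[b_t\theta_t]/T\le\Theta\,\E_xb_t/T$,
and (c) fails at $t$ with probability at most $\sum_i(\Theta/i)v_{t,i}$.
Similarly $\theta_{t-1}$ is independent of $(x_t,x_{>t})$, so (b) fails at $t$
with probability at most $\sum_i(\Theta/i)u_{t,i}$. By Lemma \ref{lem:sound}, a
solution with a wrong value exists with probability at most $\Theta V$.

It remains to bound $V$. Let $q$ be $p_{t-1,i}\,x_t$ or $p_{t,i}$. Over the
sample and $x$, the strings $q\,x_{>t}$ and $q\,s_{t,j}$ have distribution
$\mu$, and the latter is independent of the event $b_t\ge j$. Hence both
$\E\,u_{t,i}$ and $\E\,v_{t,i}$ are at most
\[
e_t+\sum_{j\le T}\Pr[b_t\ge j]\,e_t\le2kH\,e_t .
\]
It follows that
\[
\E\,V\le\frac{dkH}{T}+4kH^2\Delta_k\le5\,kH^2\eta .
\]
By Markov's inequality, $V\le20\,kH^2\eta$ with probability at least $3/4$. This
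gives (P2) and completes the proof. \qed

\section{Proof of Theorem \ref{thm:widths}}\label{sec:pf-widths}

The sample is fixed. Probabilities are over $x\sim\mu$ and the randomness of the
procedure. We use the inequality
\begin{equation}\label{eq:geom}
\psi(1-\psi)^g\le\frac1{g+1}\qquad(0\le\psi\le1,\ g=0,1,2,\dots),
\end{equation}
which holds because $(g+1)\psi(1-\psi)^g\le\sum_{i=0}^g\psi(1-\psi)^i\le1$.

Consider $\Predict_r(x)$ with $1\le r\le\ell$, and refer to the call in line 2
as the \emph{first call}. For the analysis, generate all $N_r$ trials at every
cut, whether or not the algorithm executes them, and let $\omega$ be the
randomness they use. Then $g_t$ and $\theta_t\in[T]$ are always defined, and they
are functions of $(x_{\le t},\omega)$.

Fix $t$ and condition on $x_{\le t}$. Since $\mu$ is a product distribution,
the first call and the $N_r$ trials at cut $t$ are then independent and
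identically distributed. Let $\psi=\psi(x_{\le t})$ be the conditional
probability that any given one of them returns $\bot$.

\medskip\noindent\textbf{Abstentions}\medskip

Let $\pi_r:=\Pr[\Predict_r(x)=\bot]$. We claim that
\begin{equation}\label{eq:abstain}
\pi_r\le W/N_r\qquad(0\le r\le\ell).
\end{equation}
For $r=0$ this says $1\le W$. Let $r\ge1$. If $\Predict_r(x)=\bot$, then the
first call returned $\bot$ and $\Sys(x,\theta)$ is unsolvable. By (P1),
$\theta_t<M_t(x_{\le t})$ for some $t$.

Fix $t$, condition on $x_{\le t}$, and write $M=M_t(x_{\le t})$. If
$\theta_t<M$, then $g_t>N_r/M$, so none of the first $\lfloor N_r/M\rfloor$
trials returned $\bot$. By \eqref{eq:geom},
\[
\Pr[\text{the first call returns }\bot\text{ and }\theta_t<M\mid x_{\le t}]
\le\psi(1-\psi)^{\lfloor N_r/M\rfloor}\le\frac{M}{N_r}.
\]
Taking expectations and summing over $t$ proves \eqref{eq:abstain}.

\medskip\noindent\textbf{Wrong values}\medskip

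If $g_t=N_r$ then $\theta_t=1$. If $g_t=g<N_r$, then $\theta_t\le1+N_r/g$ and
trial $g$ returned $\bot$. The input of a trial has distribution $\mu$, so the
latter event has probability $\pi_{r-1}$. By \eqref{eq:abstain} and
$N_r\le\Lambda N_{r-1}$,
\[
\E\,\theta_t\le1+\pi_{r-1}\sum_{g<N_r}\frac{N_r}{g}
\le1+\Lambda HW\le2\Lambda HW .
\]
If $\Predict_r(x)$ returns a value different from $\A(x)$, then either the first
call did so, or $\Sys(x,\theta)$ has a solution with a wrong value. By (P2) with
$\Theta=2\Lambda HW$, the second event has probability at most
$40\,\Lambda kH^3W\eta$. By induction on $r$, and since $N_\ell=T\ge d/\eta$,
\begin{align*}
\Pr[\Predict_\ell(x)\ne\A(x)]
&\le40\,\ell\Lambda kH^3W\eta+\frac WT\\
&\le1440\,\ell\Lambda\,dk^2H^5\eta+36\,kH^2\eta
\le1500\,\ell\Lambda\,dk^2H^5\eta .
\end{align*}

\medskip\noindent\textbf{Number of calls}\medskip

Let $c_r$ be the expected number of calls actually executed in $\Predict_r(x)$,
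at all levels and including itself. Thus $c_0=1$. Trial $g$ at cut $t$ is
executed only if the first call returns $\bot$ and trials $1,\dots,g-1$ at that
cut do not. Given $x_{\le t}$, this event has probability
$\psi(1-\psi)^{g-1}\le1/g$, and it is independent of the number of calls that
trial $g$ would make. That number has unconditional expectation $c_{r-1}$. So
the trial contributes at most $c_{r-1}/g$ to $c_r$, and
\[
c_r\le1+c_{r-1}+(d-1)H\,c_{r-1}\le2dH\,c_{r-1}.
\]
Hence $c_\ell\le(2dH)^\ell$. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{sec:pf-lower}

Split $x$ into $m$ consecutive blocks $x^{(1)},\dots,x^{(m)}$ of length $L$. Let
$f_1,\dots,f_m:\{0,1\}^L\to\gf(2)$ be random functions whose values are
independent and equal to $1$ with probability $\rho$. Put
$\A(x):=\sum_{b=1}^mf_b(x^{(b)})$.

A cut splits at most one block. Deleting the term of that block changes an
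expected fraction $\rho$ of the entries. What remains is a function of the
prefix plus a function of the suffix, so its unfolding has rank at most $2$.
Thus $\E\,\OPT_2^{(t)}\le\rho$ and $\E\,\Delta_2\le mL\rho$.

Answer each query by revealing all $m$ terms, which can only help the algorithm.
Given the answers, the unrevealed values of the $f_b$ are still independent with
mean $\rho$. At most a fraction $1/(2m)$ of the values of each $f_b$ is
revealed. So for at least half of all $x$, none of the $m$ terms of $\A(x)$ is
revealed. For such an $x$, the conditional probability that $\A(x)=1$ is
$\frac12(1-(1-2\rho)^m)$. This is at most $1/2$. It is at least $m\rho/2$,
because $1-e^{-z}\ge z/2$ for $z=2m\rho\le1$. Any prediction for $x$ is
therefore wrong with probability at least $m\rho/2$, and
$\E\,\Err(h)\ge m\rho/4$. \qed

\end{document}
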